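# Global Convergence of the Kernel-Expanded Stochastic Neural Network at a Near-Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel-expanded stochastic neural network (K-StoNet) is trained by the imputation-regularized optimization (IRO) algorithm, which alternates between sampling the hidden layers and solving convex regressions. The existing guarantee that IRO reaches the global optimum assumes that the optimum is unique and that the underlying EM map is a contraction. We develop a convergence theory that needs neither assumption. For an $s$-smooth regression function of $p$ variables, fewer than $n$ iterations give a uniform prediction error of order $n^{-s/(2s+p)}$ up to logarithms, which is the minimax rate. This holds at any fixed depth and from any smooth starting value, as long as the iterates stay bounded and nondegenerate. For a scalar response and suitable noise levels, we prove that they do so under almost every small random initialization. With one hidden layer, a suitably stopped run is consistent under almost every random initialization of any size.

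## 1 Introduction

Neural networks are fitted by local algorithms, so a statistical guarantee for the global minimizer of the loss may say little about the network that is actually computed. Sun and Liang (2022) designed K-StoNet to close this gap. Its first layer is a support vector regression (SVR) with a Gaussian kernel, and its hidden units are latent variables. Building on Nguyen and Hein (2017), they showed that critical points of the noiseless network are global minima when the weight matrices have full row rank. Their Theorem 3 then asserts that the IRO iterates converge to the global optimum.

That theorem gives no rate and assumes a unique optimum. It also inherits the conditions of the general IRO theory of Liang et al. (2018), under which the EM map is a contraction. The absence of local traps for the algorithm is therefore part of the hypothesis.

Later work keeps this framework. Sun and Liang (2025) bound the error of a single IRO step for sparse stochastic networks, and use contraction (their Assumption 5) to pass to the limit. Kim, Sun and Liang (2026) study networks of growing width, with data generated by the network itself. For the related block coordinate descent method, Akiyama (2025) proves global convergence of the training loss. That result needs linearly independent inputs and an activation whose slope is bounded away from zero.

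This paper analyzes the IRO iterates directly, with the SVR loss, one imputation per observation, and every layer refitted at every iteration. The tanh, sigmoid and softplus activations are covered, and the data need not come from the model. We prove four results.

- The iterates stay uniformly close to an explicit gradient flow (Theorem 1).
- While they remain bounded and nondegenerate, their prediction error decays exponentially to the minimax level, up to logarithms (Theorem 2).
- For a scalar response, small random initialization ensures this condition (Theorem 3).
- With one hidden layer and a scalar response, consistency needs neither this condition nor a small initialization (Theorem 4).

*Convergence to the optimal predictor is thus proved from the dynamics of IRO, with an explicit number of iterations and an optimal exponent in the rate.*

Several ingredients have precedents. Gaussian kernel ridge regression alone attains nearly minimax rates (Eberts and Steinwart, 2013; Hou and Li, 2026, for the uniform norm), and we use similar convolution and local polynomial approximations. EM is known to behave like a preconditioned gradient method (Xu and Jordan, 1996) and to slow down at low noise (Petersen et al., 2005). Our flow is of the variable projection type (Golub and Pereyra, 1973). Its conserved quantity is an analogue of those of Du et al. (2018) and Zhao et al. (2023).

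The main difficulty is that errors must be controlled over polynomially many nonsmooth SVR fits. We bound products of kernel smoothers by the method of Combes and Thomas (1973). We bound the bias of each fit through the link between dual variables and leave-one-out fits, which Gibbs et al. (2025) use for quantile regression; see also Franguridi et al. (2020) on the bias of quantile regression.

Section 2 states the results, Section 3 gives an example, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Convergence Theory for K-StoNet

### 2.1 The Model and the IRO Algorithm

Let $(x_j,y_j)$, $j=1,\dots,n$, be independent copies of $(X,Y)\in[0,1]^p\times\mathbb R^{m_{h+1}}$. Write $P$ for the law of $X$, $P_n$ for the sample average, and $g^*(x)=\mathbb E(Y\mid X=x)$. The depth $h\ge1$ and the widths $m_1\ge\dots\ge m_{h+1}$ are fixed. K-StoNet is the working model

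$$Y_1=f(X)+\sigma_1\xi_1,\qquad Y_i=b_i+w_i\Psi(Y_{i-1})+\sigma_i\xi_i,\quad i=2,\dots,h+1,\tag{1}$$

where $Y_{h+1}=Y$ and $\Psi$ applies the activation $\psi$ to each coordinate. All noise coordinates are independent. They are standard Gaussian for $i\ge2$, and those of $\xi_1$ have density

$$q_0(v)=\tfrac\kappa2e^{-\rho(v)},\qquad \rho(v)=\max(0,|v|-a),\qquad \kappa=1/(1+a),$$

for a fixed $a\in(0,1]$. This is the SVR noise of Sun and Liang (2022), with their $C=1/\sigma_1$ and $\varepsilon=a\sigma_1$.

Put $\tilde w_i=[b_i,w_i]$ and $\theta=(f,\tilde w_2,\dots,\tilde w_{h+1})$. Let $\|\theta\|_\infty$ be the largest of $\sup_{[0,1]^p}|f|$ and the norms $\|\tilde w_i\|$. Setting the noise to zero gives pre-activations $\tilde Y_i(x)$ and the predictor $g_\theta=\tilde Y_{h+1}$. For $1\le i\le h$, define

$$Z_i=\binom{1}{\Psi(\tilde Y_i)},\qquad \Gamma_i=P_n(Z_iZ_i^T),\qquad J_i=\frac{\partial g_\theta}{\partial\tilde Y_i}.$$

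Let $\mathcal H$ be the reproducing kernel Hilbert space of $K(x,x')=\exp\{-|x-x'|^2/(2\gamma^2)\}$.

The hidden layers are initialized independently of the data, and $\tilde w_{h+1}^{(0)}$ is obtained by least squares regression of $y_j$ on $Z_h(x_j)$. IRO then repeats two steps.

- **I-step.** Independently for each $j$, draw $(Y_1^{(j)},\dots,Y_h^{(j)})$ from its conditional law given $(x_j,y_j)$ under (1) with parameter $\theta^{(t)}$. Set $Y^{(j)}_{h+1}=y_j$.
- **RO-step.** For $k=1,\dots,m_1$ and $i=2,\dots,h+1$, compute

$$f_k^{(t+1)}=\arg\min_{u\in\mathcal H}\ \frac12\|u\|_{\mathcal H}^2+\sum_j\rho\Big(\frac{Y_{1,k}^{(j)}-u(x_j)}{\sigma_1}\Big),\tag{2}$$

$$\tilde w_i^{(t+1)}\in\arg\min_{\tilde w_i}\ \frac1n\sum_j\big|Y_i^{(j)}-b_i-w_i\Psi(Y_{i-1}^{(j)})\big|^2+\lambda\|\tilde w_i\|_1.\tag{3}$$

**Assumption 1.** For some $s,B>0$:

(i) $X$ has a density with values in $[1/B,B]$;

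(ii) $\|g^*\|_{C^s}\le B$ and $\mathbb E\{\exp(|Y-g^*(X)|/B)\mid X\}\le2$;

(iii) $\psi$ is infinitely differentiable, and $\psi'$ is positive and bounded.

Here $C^s$ is the Hölder space with $\lceil s\rceil-1$ derivatives, the last of which are Hölder continuous with exponent $s-\lceil s\rceil+1$. Every $s>0$ is allowed, and the errors may be heteroscedastic and non-Gaussian.

**Assumption 2.** The bandwidth is $\gamma=n^{-1/(2s+p)}$. With $\sigma=n^{-s/(2s+p)}$ and fixed $c_i\in(0,1]$,

$$\sigma_1=\sigma,\quad \sigma_i^2=c_i\sigma^2\ \ (2\le i\le h),\quad \sigma_{h+1}=1,\quad 0\le\lambda\le\sigma^3.$$

The number of iterations is $T=\lceil\sigma^{-2}\log^2n\rceil$.

### 2.2 A Gradient Flow as an Approximator to IRO

Call $\theta$ **$R$-regular** if

$$\|\theta\|_\infty\le R,\qquad w_iw_i^T\succeq R^{-1}I\quad(2\le i\le h+1),\qquad \Gamma_i\succeq R^{-1}I\quad(1\le i\le h).$$

The first two requirements quantify the boundedness and full row rank conditions of Sun and Liang (2022). The third excludes collinearity in the regressions (3). None involves $g^*$, so all three can be monitored during training.

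Let $\vartheta=(f,\tilde w_2,\dots,\tilde w_h)$ collect the hidden parameters. Complete it with the output weights $W(\vartheta)=P_n(g^*Z_h^T)\Gamma_h^{-1}$, and let $r=g^*-W(\vartheta)Z_h$ be the residual. Define the flow $\dot\vartheta=F(\vartheta)$ by

$$\dot f(x)=\kappa^{-1}J_1(x)^Tr(x),\qquad \dot{\tilde w}_i=c_iP_n(J_i^TrZ_{i-1}^T)\Gamma_{i-1}^{-1}\quad(2\le i\le h).\tag{4}$$

This is a smooth differential equation in a Banach space, with $f$ continuous, as long as the $\Gamma_i$ are invertible. Let $\bar\theta(\tau)$ be its solution, including the output weights, started from the initial hidden parameters of IRO.

In Lemma 1 and Theorems 1 and 2, we fix $R\ge1$ and suppose that Assumptions 1–2 hold and $\|f^{(0)}\|_{C^{2s}}\le R$. The constants, and the meaning of "large $n$", depend only on $R,p,s,B,\psi,a,(c_i)$ and the architecture.

**Lemma 1.** *If the flow is $R$-regular on $[0,\tau]$, then*

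$$\|r_\tau\|_\infty+\|\dot{\bar\theta}(\tau)\|_\infty\le Ce^{-c\tau},\qquad \|\dot f_\tau\|_{C^s}\le C(1+\tau)^C.$$

**Theorem 1.** *For large $n$, the following holds with probability at least $1-1/n$. For every $t\le T$ such that $\theta^{(0)},\dots,\theta^{(t-1)}$ are $R$-regular and the flow exists and is $R$-regular on $[0,\sigma^2t]$,*

$$\|\theta^{(t)}-\bar\theta(\sigma^2t)\|_\infty\le\sigma(\log n)^C.$$

One iteration thus advances the flow by time $\sigma^2$. The error accumulated over the whole run is of the same order as that of one nonparametric regression, up to logarithms.

### 2.3 Convergence to the Global Optimum

The global minimizer of the squared prediction risk is $g^*$. Our main result bounds the distance to it.

**Theorem 2 (Convergence rate).** *For large $n$, the following holds with probability at least $1-1/n$. For every $t\le T$ such that $\theta^{(0)},\dots,\theta^{(t)}$ are $R$-regular,*

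$$\|g_{\theta^{(t)}}-g^*\|_\infty\le Ce^{-c\sigma^2t}+n^{-s/(2s+p)}(\log n)^C.\tag{5}$$

For $t\ge T/2$, the first term is smaller than every power of $1/n$. The minimax uniform rate over a Hölder ball is $(\log n/n)^{s/(2s+p)}$ (Stone, 1982), so only the logarithmic factor in the second term can be improved.

We next remove the condition on the iterates by initializing at random.

**Assumption 3.** The response is scalar and $g^*$ is not constant. The function $\varphi=(\varphi_1,\dots,\varphi_{m_1})$ is independent of the data. Its coordinates are independent Gaussian processes with means in $C^{2s}$ and Matérn covariances of smoothness greater than $2s$.

The paths of $\varphi$ lie in $C^{2s}$. The means and the positive variances are arbitrary, so $\varphi$ can be any smooth starting function plus a small random perturbation.

**Theorem 3 (Small initialization).** *Suppose Assumptions 1–3 hold. Fix $\tilde w_2^{(0)},\dots,\tilde w_h^{(0)}$ with each $w_i^{(0)}$ of full row rank, and let $f^{(0)}=\delta\varphi$. Suppose that either $m_1=\dots=m_h$ or $\max_ic_i\le\delta$. For almost every $\varphi$ there is $\delta_0>0$ with the following property. For each fixed $\delta\in(0,\delta_0]$ there is $C$ such that, for large $n$,*

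$$\max_{T/2\le t\le T}\|g_{\theta^{(t)}}-g^*\|_\infty\le n^{-s/(2s+p)}(\log n)^C$$

*with probability at least $1-1/n$ given $\varphi$.*

**Theorem 4 (Initialization of any size).** *Suppose Assumptions 1–3 hold, $h=1$ and $f^{(0)}=\varphi$. For every width $m_1$ and almost every $\varphi$,*

$$\min_{t\le T}\|g_{\theta^{(t)}}-g^*\|_{L^2(P)}\xrightarrow{p}0.$$

The iteration in Theorem 4 can be selected from data. Clip the predictors to $[-B,B]$ and minimize the squared error on an independent validation sample of size $n$. Bernstein's inequality and a union bound over the $T+1$ candidates show that this choice is consistent.

### 2.4 Hyperparameter Setting

Assumption 2 satisfies the small-noise condition of Sun and Liang (2022), and $T=o(n)$. Our SVR layer is tuned differently from theirs. Its bandwidth shrinks, it has no separate intercept, and its regularization parameter in their notation is $\tilde C_n=n/\sigma$ instead of $o(\sqrt n)$. Thus (2) is the negative complete-data log-likelihood plus $\frac12\|u\|_{\mathcal H}^2$. The Lasso parameter is small because the shrinkage in one iteration has to stay below the drift, which is of order $\sigma^2$.

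Exact imputation is not essential. If each draw has total variation error at most $n^{-3}$, a coupling shows that the stated probabilities change by at most $1/n$.

## 3 An Illustrative Example

Take one hidden unit, a scalar response and $\psi=\tanh$. For every $w_2>\|g^*\|_\infty$, the choice $b_2=0$ and $f=\operatorname{artanh}(g^*/w_2)$ gives $g_\theta=g^*$. The kernel layer can approximate each of these functions. There is therefore a continuum of optimal networks, unrelated by permutations or sign changes.

IRO does reach different optima. The proof of Theorem 3 shows that, with probability tending to one,

$$c/\delta\le|w_2^{(t)}|\le C/\delta\qquad\text{for all }t\le T,$$

where $c$ and $C$ do not depend on $\delta$. Runs with scales $\delta$ and $c\delta/(2C)$ therefore stay a fixed distance apart, although both predictors converge at the rate (5). In our setting the iterates have no common parameter limit, and convergence has to be stated for the predictor.

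## 4 Discussion

We have replaced the contraction and uniqueness assumptions in the convergence theory of K-StoNet by an analysis of its training dynamics. The results concern regression with a fixed architecture, a design density bounded above and below, and tuning that depends on $s$. They do not cover classification or runs much longer than $T$.

Theorem 2 is conditional on regularity of the iterates. Theorem 3 verifies this condition in a regime where the activations are close to linear. Theorem 4 allows fully nonlinear behavior but gives no rate. We do not know whether (5) holds for almost every initialization of arbitrary size.

## Appendix

Constants $c,C>0$ may change from line to line. We write $U\lesssim V$ or $U=\tilde O(V)$ if $|U|\le(\log n)^CV$ for large $n$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, and $\epsilon_n$ denotes such a quantity. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. These statements are uniform in the indices and in the current regular parameter. We often use

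$$n\gamma^p=\sigma^{-2}\le T<n.$$

### A.1 Proof of Lemma 1

For a perturbation $e=(e_1,\dots,e_h)$ of $\vartheta$, define

$$\|e\|_\vartheta^2=\kappa P_n|e_1|^2+\sum_{i=2}^hc_i^{-1}\operatorname{tr}(e_i\Gamma_{i-1}e_i^T),\qquad \mathcal Je=J_1e_1+\sum_{i=2}^hJ_ie_iZ_{i-1}.$$

At the design points, (4) reads $F=\mathcal J^*r$, where $\mathcal J^*$ is the adjoint of $\mathcal J$ as a map into $L^2(P_n)$. At regular states, $\mathcal J$ is bounded and $J_1J_1^T\succeq cI$. The derivatives in direction $e$ satisfy

$$\|\Gamma_i'[e]\|+\|W'[e]\|\le C\|e\|_\vartheta,\qquad |Z_i'[e](x)|+\|J_i'[e](x)\|\le C(|e_1(x)|+\|e\|_\vartheta).\tag{6}$$

Let $\mathcal L=\frac12P_n|r|^2$. The normal equations $P_n(rZ_h^T)=0$ give

$$\dot{\mathcal L}=-\|F\|_\vartheta^2\le-\kappa^{-1}P_n|J_1^Tr|^2\le-c\mathcal L.$$

Since $\|F\|_\vartheta\le C\sqrt{\mathcal L}$, all weight matrices move at speed at most $Ce^{-c\tau}$. Hence, at every $x$,

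$$\dot r(x)=-\kappa^{-1}J_1(x)J_1(x)^Tr(x)+O(e^{-c\tau}).$$

This proves the first bound.

For the second, let $G_\tau$ map the first pre-activation to the output under the weights $\bar\theta(\tau)$, and set

$$V_\tau(z,y)=\kappa^{-1}\partial_zG_\tau(z)^T\{y-G_\tau(z)\}.$$

On bounded sets, the derivatives of $V_\tau$ of each order are bounded, and

$$\partial_zV_\tau=-\kappa^{-1}(\partial_zG_\tau)^T\partial_zG_\tau+O(|y-G_\tau(z)|).\tag{7}$$

Let $\Phi_\tau(z,y)$ solve $\dot\Phi=V_\tau(\Phi,y)$ with $\Phi_0=z$. Then $f_\tau=\Phi_\tau(f^{(0)},g^*)$.

Fix $\tau$ and $x$, and take $(z,y)$ within $\varepsilon$ of $(f^{(0)}(x),g^*(x))$. Put $d(\tau')=|\Phi_{\tau'}(z,y)-f_{\tau'}(x)|$. As long as $d\le(1+\tau)^{-1}$, (7) gives

$$\dot d\le C\{e^{-c\tau'}+(1+\tau)^{-1}\}d+C\varepsilon,$$

so $d\le C(1+\tau)\varepsilon$. For $\varepsilon=c(1+\tau)^{-2}$ with $c$ small, the restriction on $d$ therefore persists up to time $\tau$.

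Along these trajectories, $\int_0^\tau|y-G_{\tau'}(\Phi_{\tau'})|\,d\tau'\le C$. By (7), the variational equation has bounded forward propagators. Each derivative of $\Phi$ solves this equation with a source that is polynomial in derivatives of lower order. By induction, each is at most $C(1+\tau)^C$ on the $\varepsilon$-ball.

The chain rule now bounds the $C^s$ norm of $\dot f_\tau=V_\tau(\Phi_\tau(f^{(0)},g^*),g^*)$ by $C(1+\tau)^C$ on balls of radius $c(1+\tau)^{-C}$. After enlarging $C$, the bound holds on the cube. ∎

### A.2 Bounds for the Kernel Smoother

Divide the cube into $\lceil1/\gamma\rceil^p$ congruent cubes, called cells. Write $j\in A$ if $x_j$ lies in cell $A$, and $\|\cdot\|_A$ for the supremum over $A$. Let $\mathcal Q$ be the polynomials of degree at most $\lceil\log n\rceil$ in each variable, and let $\mathcal B=\{u:\|u\|_{\mathcal H}\le n^3\}$.

By the reproducing property, a $k$th directional derivative of $u$ is at most $\|u\|_{\mathcal H}\gamma^{-k}(2^kk!)^{1/2}$. For $u\in\mathcal B$, the Taylor remainder of order $k$ on a cell is therefore at most $n^3(2p)^{k/2}/\sqrt{k!}$. Thus $u$ is within $\epsilon_n$ of $\mathcal Q$ on each cell. In particular, $\mathcal B$ has a $1/n$-net in $\|\cdot\|_A$ of log-cardinality $\tilde O(1)$.

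The orthonormal Legendre basis of $\mathcal Q$ for the uniform law on $A$ has $\tilde O(1)$ elements, each of size $\tilde O(1)$. By Bernstein's inequality, w.o.p. every cell contains between $c\sigma^{-2}$ and $C\sigma^{-2}$ design points, and the empirical Gram matrix of this basis is at least $cI$. Fix such a design. Then

$$\|u\|_A\lesssim\sigma\Big(\sum_{j\in A}u(x_j)^2\Big)^{1/2}+\epsilon_n,\qquad u\in\mathcal B.\tag{8}$$

Let $\mathbf K$ be the kernel matrix and $\nu=\sigma^2/\kappa$. For $v\in\mathbb R^n$, define

$$Sv=\sum_j\{(\mathbf K+\nu I)^{-1}v\}_jK(x_j,\cdot),\qquad [v]=\max_A\sup_{Q\in\mathcal Q,\ \|Q\|_A\le1}\Big|\sum_{j\in A}Q(x_j)v_j\Big|.$$

We apply $S$ to functions through their design values, coordinate by coordinate, and also regard it as an $n\times n$ matrix. Note that $\|Sv\|_{\mathcal H}\le|v|/\sqrt\nu$.

**Lemma 2.** *For $0\le k\le T$:*

(i) *$\|SB_kS\cdots B_1Sv\|_\infty\lesssim\max_j|v_j|$, if the $B_l$ are multiplications by matrix-valued functions with $\prod_l\max_j\|B_l(x_j)\|\le C$;*

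(ii) *$\|(S^k-S^{k+1})u\|_\infty\lesssim\|u\|_\infty/(k+1)$;*

(iii) *$\|S^ku-u\|_\infty\lesssim(\gamma^{s'}+\sqrt k\,\sigma^2)\|u\|_{C^{s'}}$ for $s'\in\{s,2s\}$;*

(iv) *$\|Sv\|_\infty\lesssim\sigma^2[v]+\epsilon_n\max_j|v_j|$.*

*Proof.* Let $\ell=\gamma\log n$, $|\omega|=1/\ell$, and $E_\omega=\operatorname{diag}(e^{\omega^Tx_j})$. For $G\sim N(0,I_p)$, put $z_G=(e^{\mathrm iG^Tx_j/\gamma})_j$. The Gaussian characteristic function gives

$$E_\omega\mathbf KE_\omega^{-1}=e^{\gamma^2|\omega|^2/2}\,\mathbb E\big(e^{-\mathrm i\gamma\omega^TG}z_Gz_G^*\big).$$

Restrict this expectation to $|\gamma\omega^TG|\le\pi/4$ and call the result $\mathbf K'$. The change has norm at most $Cne^{-c\log^2n}$. The numerical range of $\mathbf K'$ lies in the sector $|\arg z|\le\pi/4$, so

$$|(\mathbf K'+\nu I)v|^2\ge|\mathbf K'v|^2+\nu^2|v|^2.$$

Hence $S'=\mathbf K'(\mathbf K'+\nu I)^{-1}$ has norm at most one, and the resolvent identity gives $\|E_\omega SE_\omega^{-1}-S'\|\le\epsilon_n$.

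Crouzeix and Palencia (2017) proved that $\|\chi(M)\|\le(1+\sqrt2)\sup|\chi|$ for every square matrix $M$ and rational function $\chi$ without poles on the numerical range of $M$, the supremum being over that range. On our sector, with $y=|\nu/z|$,

$$\Big|\frac\nu{z+\nu}\Big(\frac z{z+\nu}\Big)^k\Big|\le\frac y{(1+y/\sqrt2)^{k+1}}\le\frac{\sqrt2}{k+1}.$$

Since $E_\omega$ commutes with the $B_l$, we obtain $\|E_\omega UE_\omega^{-1}\|\le C_U$ in two cases: for the product $U$ in (i), with $C_U=C$; and for $U=S^k-S^{k+1}$, $k\ge1$, with $C_U=C/(k+1)$.

Choose $\omega$ along the shortest segment from cell $A'$ to cell $A$. The $(A,A')$ block of $U$ then has norm at most $CC_Ue^{-\operatorname{dist}(A,A')/\ell}$. By (8),

$$\|Uv\|_A\lesssim C_U\sigma\sum_{A'}e^{-\operatorname{dist}(A,A')/\ell}\Big(\sum_{j\in A'}|v_j|^2\Big)^{1/2}+\epsilon_n|v|.\tag{9}$$

The exponential weights sum to $\tilde O(1)$. This proves (i) and (ii); the case $k=0$ of (ii) follows from (i).

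For (iii), let $\|u\|_{C^{s'}}\le1$ and extend $u$ to $\mathbb R^p$ with bounded Hölder norm. Choose $L$ to be a polynomial times $e^{-|x|^2/2}$, with integral one and vanishing moments of orders $1,\dots,\lceil s'\rceil$. Translates of $L(\cdot/\gamma)$ are combinations of derivatives of the kernel and have bounded $\mathcal H$-norm. With $x_A$ the center of $A$, put

$$u_A(x)=\gamma^{-p}\int_{|x'-x_A|\le2\gamma\log^3n}u(x')L\{(x-x')/\gamma\}\,dx'.$$

Then $\|u_A\|_{\mathcal H}\lesssim1$ and $\|u_A\|_\infty\le C$. Within distance $\gamma\log^3n$ of $x_A$, Taylor's formula gives $|u-u_A|\le C\gamma^{s'}$. By (9), $\|S^k(u-u_A)\|_A\lesssim\gamma^{s'}$.

For $z\ge0$ we have $z\{1-(z/(z+\nu))^k\}^2\le k\nu$. The spectral theorem therefore gives

$$\sum_j(u_A-S^ku_A)(x_j)^2\le k\nu\|u_A\|_{\mathcal H}^2.$$

Applying (8) proves (iii).

For (iv), write $Sv(x)=\sum_jW_x(x_j)v_j$, where $W_x=\nu^{-1}(I-S)K(x,\cdot)\in\mathcal B$. For $x\in A$, apply (9) to vectors supported on $A'$, and then apply (8) to $W_x$. This gives

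$$\|W_x\|_{A'}\lesssim\sigma^2e^{-\operatorname{dist}(A,A')/\ell}+\epsilon_n.$$

Replace $W_x$ by its polynomial approximation on each cell and sum over cells. ∎

### A.3 One Iteration of IRO

We have $\max_j|y_j|\lesssim1$ w.o.p. Condition on such data and on a current $R$-regular parameter $\theta$. Put

$$d_{ij}=J_i(x_j)^T\{y_j-g_\theta(x_j)\}.$$

Imputing the latent variables is equivalent to imputing $\xi=(\xi_1,\dots,\xi_h)$. Let $D_\xi$ be the change that $\xi$ causes in the mean output at $x_j$. Since $\psi$ is Lipschitz and smooth,

$$|D_\xi|\le C\sigma|\xi|,\qquad D_\xi=\sum_i\sigma_iJ_i\xi_i+O(\sigma^2|\xi|^2).$$

The posterior density of $\xi$ relative to its prior is proportional to $e^\Lambda$, where $\Lambda=\{y_j-g_\theta(x_j)\}^TD_\xi-|D_\xi|^2/2$. Use $|e^\Lambda-1-\Lambda|\le\Lambda^2e^{\max(\Lambda,0)}$ and note that the linear term has prior mean zero. The normalized ratio is then

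$$1+\sum_{i=1}^h\sigma_id_{ij}^T\xi_i+\tilde O(\sigma^2e^{|\xi|/2}).\tag{10}$$

In particular, all imputed $\xi$ are $\tilde O(1)$ w.o.p. A superscript $+$ denotes the next iterate.

**Lemma 3.** *Suppose $\|Sf-f\|_\infty\le\sigma^2(\log n)^{C'}$. There is $C_0$, independent of $C'$, such that $\|f^+-Sf\|_\infty\le\sigma^2(\log n)^{C_0}$ w.o.p. Moreover,*

$$\big\|\mathbb Ef^+-Sf-\kappa^{-1}\sigma^2S(d_{1j})_j\big\|_\infty\lesssim\sigma^3.$$

*Proof.* Consider one hidden unit. In this proof, $\xi_j$ and $d_j$ denote the corresponding scalar coordinates for observation $j$. The $\xi_j$ are independent. By (10), their densities satisfy $q_j=q_0+\tilde O(\sigma)$ uniformly.

Put $\mu_j(v)=\mathbb E\rho'(\xi_j-v)$. Since $\int v\rho'(v)q_0(v)\,dv=1$, (10) gives $\mu_j(0)=\sigma d_j+\tilde O(\sigma^2)$. Also $\mu_j'(v)=-q_j(v+a)-q_j(v-a)$, and $q_0$ is Lipschitz with $2q_0(a)=\kappa$. Hence, for all real $v$,

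$$\mu_j(v)+\kappa v=\sigma d_j+\tilde O(\sigma^2+v^2).\tag{11}$$

*Step 1: uniform deviations.* Let $\beta=(Sf-f)/\sigma$. For $u\in\mathcal B$, put $\Delta_j=\beta(x_j)+u(x_j)$, and call $j$ *marginal* if $|\xi_j-\Delta_j|=a$. We claim that w.o.p., simultaneously for all $u\in\mathcal B$ and all $\alpha_j\in\partial\rho(\xi_j-\Delta_j)$,

$$\big[(\alpha_j-\mu_j(\Delta_j))_j\big]\lesssim\sigma^{-1},\qquad \max_A\#\{j\in A:j\text{ marginal}\}\lesssim1.\tag{12}$$

Fix a cell and a point of its $1/n$-net, with associated values $\Delta_j'$. The number of $j\in A$ for which $\xi_j-\Delta_j'$ is within $1/n$ of $\pm a$ has bounded mean. For each Legendre basis element $Q$, the sum

$$\sum_{j\in A}Q(x_j)\{\rho'(\xi_j-\Delta_j')-\mu_j(\Delta_j')\}$$

has $O(\sigma^{-2})$ independent centered terms of size $\tilde O(1)$. By Bernstein's inequality and a union bound, w.o.p. all these counts are $\tilde O(1)$ and all these sums are $\tilde O(\sigma^{-1})$.

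If $u$ is within $1/n$ of the net point, the counted indices include every marginal index and every index with $\alpha_j\ne\rho'(\xi_j-\Delta_j')$. Since $\mu_j$ is Lipschitz, (12) follows. Its logarithmic exponents do not depend on $C'$.

*Step 2: size of the update.* For a candidate $f'\in\mathcal H$, write $\Delta_j=\{f'(x_j)-f(x_j)\}/\sigma$. For $\omega\in[0,1]$, let $f^\omega$ minimize

$$\tfrac12\|f'\|_{\mathcal H}^2+\sum_j\big\{\omega\rho(\xi_j-\Delta_j)+(1-\omega)\kappa\Delta_j^2/2\big\},$$

and put $u^\omega=(f^\omega-Sf)/\sigma$. Then $f^1=f^+$, and strong convexity makes $u^\omega$ continuous in $\omega$. Comparing with the candidate $Sf$ gives $\|f^\omega\|_{\mathcal H}\le Cn$ w.o.p., so $u^\omega\in\mathcal B$.

The optimality condition is

$$f^\omega=\sigma^{-1}\sum_j\{\omega\alpha_j-(1-\omega)\kappa\Delta_j\}K(x_j,\cdot),\qquad \alpha_j\in\partial\rho(\xi_j-\Delta_j).$$

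Multiplying the coefficient vector by $\mathbf K+\nu I$ yields the exact identity

$$u^\omega=\omega\kappa^{-1}S(\alpha+\kappa\Delta).\tag{13}$$

For large $n$ we have $\|\beta\|_\infty^2\le\sigma$. Thus (11), (12) and Lemma 2(i), (iv) give

$$\|u^\omega\|_\infty\le L_n(\sigma+\|u^\omega\|_\infty^2),$$

where $L_n$ is a power of $\log n$ independent of $C'$. For large $n$, this excludes the value $\|u^\omega\|_\infty=2L_n\sigma$. Since $u^0=0$, continuity gives $\|u^1\|_\infty<2L_n\sigma$. This is the first assertion.

*Step 3: mean of the update.* Take $\omega=1$ and fix $j$. For $b\in[-1,1]$, replace the $j$th loss term by $-b\Delta_j$, and let $D(b)$ be the value of $\Delta_j$ at the new minimizer. The function $D$ is nondecreasing and independent of $\xi_j$. It is bounded by $2n^2$, because the minimizer has $\mathcal H$-norm at most $n/\sigma$. The optimality conditions show that the actual solution has $\Delta_j=D(\alpha_j)$.

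If $j$ is not marginal, one of three cases occurs:

- $\alpha_j=1$ and $\xi_j>a+D(1)$;
- $\alpha_j=0$ and $|\xi_j-D(0)|<a$;
- $\alpha_j=-1$ and $\xi_j<-a+D(-1)$.

In each case $\alpha_j=\rho'(\xi_j-D(0))$, and $\xi_j$ lies outside

$$I_j=[-a+D(-1),-a+D(0)]\cup[a+D(0),a+D(1)].$$

Whether or not $j$ is marginal, $|\Delta_j-D(0)|\le|I_j|$, the length of $I_j$.

By Step 2, $|\Delta_j|\lesssim\sigma$ w.o.p. When this bound holds and $\xi_j\ge a+1$, we have $D(1)=\Delta_j$. The event $\xi_j\ge a+1$ has probability at least $c$ and is independent of $D$. Hence $|D(1)|\lesssim\sigma$ w.o.p., and the same argument applies to $D(-1)$.

It follows that $q_j\ge c$ on $I_j$ w.o.p. If $\pi_j$ is the probability that $j$ is marginal, then $\mathbb E|I_j|\le C\pi_j+\epsilon_n$. Using independence and (11),

$$\mathbb E(\alpha_j+\kappa\Delta_j)=\mathbb E\{\mu_j(D(0))+\kappa D(0)\}+O(\pi_j+\epsilon_n)=\sigma d_j+\tilde O(\sigma^2+\pi_j).$$

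By (12), these errors have absolute sum $\tilde O(1)$ over each cell. Take expectations in (13), apply Lemma 2(iv), and multiply by $\sigma$. ∎

Let $\mathbb S$ act as $S$ on $f$ and as the identity on the other hidden parameters. Write $\vartheta_t$ for the hidden part of $\theta^{(t)}$.

**Lemma 4.** *There are martingale differences $M_t$, conditionally on the data, with $\|M_t\|_\infty\lesssim\sigma^2$ and the following property. W.o.p., whenever $t<T$ and $\theta^{(0)},\dots,\theta^{(t)}$ are $R$-regular,*

$$\vartheta_{t+1}=\mathbb S\{\vartheta_t+\sigma^2F(\vartheta_t)\}+M_t+\tilde O(\sigma^3),\qquad \tilde w_{h+1}^{(t+1)}=W(\vartheta_{t+1})+\tilde O(\sigma).\tag{14}$$

*Also, w.o.p., $\tilde w_{h+1}^{(0)}=W(\vartheta_0)+\tilde O(\sigma)$ if either $\theta^{(0)}$ or $\bar\theta(0)$ is $R$-regular.*

*Proof. Response errors.* Let $\varepsilon_j=y_j-g^*(x_j)$. The quantities $J_i(x)$ and $Z_i(x)$ are Lipschitz functions of $f(x)$ and the weights. Apply Bernstein's inequality over the cellwise nets of $\mathcal B$ and a net for the weights. W.o.p., every entry of

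$$J_i^T\varepsilon,\qquad J_i^T\varepsilon Z_{i-1}^T\quad(i\ge2),\qquad \varepsilon Z_h^T$$

has seminorm $[\cdot]\lesssim\sigma^{-1}$. This is uniform over regular $\theta$ with $f\in\mathcal B^{m_1}\cup\{f^{(0)}\}$, a set containing every $f^{(t)}$. The sample averages of these entries, and their images under $S$, are therefore $\tilde O(\sigma)$. This proves the last assertion.

*Regression layers.* The imputed features $\hat Z_i^{(j)}$ differ from $Z_i(x_j)$ by $O(\sigma|\xi^{(j)}|)$. Their Gram matrix is thus $\hat\Gamma_i=\Gamma_i+\tilde O(\sigma)$ w.o.p. By the optimality conditions, the penalty in (3) changes the least squares solution by $O(\lambda)$. In particular,

$$\tilde w_{h+1}^+=W(\vartheta)+\tilde O(\sigma).$$

For $2\le i\le h$,

$$\tilde w_i^+-\tilde w_i=\sigma_iU_i\hat\Gamma_{i-1}^{-1}+O(\lambda),\qquad U_i=\frac1n\sum_j\xi_i^{(j)}\hat Z_{i-1}^{(j)T}.$$

Under the prior, $\xi_i$ is independent of $\hat Z_{i-1}$. Hence (10) gives

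$$\mathbb EU_i=\frac{\sigma_i}n\sum_jd_{ij}Z_{i-1}(x_j)^T+\tilde O(\sigma^2).$$

Truncation and Hoeffding's inequality give $U_i-\mathbb EU_i=\tilde O(n^{-1/2})=\tilde O(\sigma)$ w.o.p. Therefore

$$\tilde w_i^+-\tilde w_i=\frac{\sigma_i^2}n\sum_jd_{ij}Z_{i-1}(x_j)^T\Gamma_{i-1}^{-1}+\sigma_i(U_i-\mathbb EU_i)\Gamma_{i-1}^{-1}+\tilde O(\sigma^3).\tag{15}$$

*Iteration.* We have

$$f^{(t)}=S^tf^{(0)}+\sum_{k<t}S^{t-1-k}(f^{(k+1)}-Sf^{(k)}).$$

Suppose the first conclusion of Lemma 3 held at all earlier steps. Apply $I-S$ and use Lemma 2(i)–(iii), with $k=1$ and $s'=2s$ in (iii). This gives $\|Sf^{(t)}-f^{(t)}\|_\infty\le\sigma^2(\log n)^{C'}$, where $C'$ depends on $C_0$ but not on $t$. Since $C_0$ does not depend on $C'$, Lemma 3 applies inductively.

Consequently $\|\vartheta_{t+1}-\vartheta_t\|_\infty\lesssim\sigma^2$. Since $W$ is locally Lipschitz, the second relation in (14) follows.

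In the drifts of Lemma 3 and (15), replace $y_j$ by $g^*(x_j)$ and the output weights by $W(\vartheta_t)$. The resulting error is $\tilde O(\sigma^3)$. Define $M_t$ by truncating $f^+-Sf$ and $\sigma_i(U_i-\mathbb EU_i)\Gamma_{i-1}^{-1}$ at their w.o.p. bounds and centering. Their second moments are polynomially bounded, so truncation changes the means negligibly. Set $M_t=0$ once regularity fails or an exceptional event has occurred. A union bound over $t<T$ completes the proof. ∎

### A.4 Proofs of Theorems 1 and 2

We prove that both statements hold w.o.p.

*Proof of Theorem 1.* Let $\eta=\sigma^2$, and let $\bar\vartheta_t$ be the hidden part of $\bar\theta(\eta t)$. Put $N_t=\sum_{k<t}\mathbb S^{t-1-k}M_k$. Azuma's inequality and Lemma 2(i) bound its weight coordinates and design values by $\tilde O(\sigma^2\sqrt T)=\tilde O(\sigma)$, w.o.p. for all $t\le T$. The identity $N_t=\mathbb SN_{t-1}+M_{t-1}$ extends the bound to the whole cube. Iterating (14) gives

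$$\vartheta_t=\mathbb S^t\vartheta_0+\eta\sum_{k<t}\mathbb S^{t-k}F(\vartheta_k)+\tilde O(\sigma).$$

Near regular states, $F$ has bounded first and second derivatives in $\|\cdot\|_\infty$. Thus

$$\bar\vartheta_t=\vartheta_0+\eta\sum_{k<t}F(\bar\vartheta_k)+O(\eta^2T).$$

By Lemmas 1 and 2(iii), inserting the powers of $\mathbb S$ into this formula costs $\tilde O(\sigma)$. Hence

$$\vartheta_t-\bar\vartheta_t=e^{(t)}+\tilde O(\sigma),\qquad e^{(t)}=\eta\sum_{k<t}\mathbb S^{t-k}\{F(\vartheta_k)-F(\bar\vartheta_k)\}.$$

Assume inductively that $\|e^{(k)}\|_\infty\le\sqrt\sigma$ for $k<t$. Taylor's formula gives

$$e^{(k+1)}=\mathbb S\big\{(I+\eta F'(\bar\vartheta_k))e^{(k)}+\eta\,\tilde O(\sigma)\big\}.\tag{16}$$

We first bound this recursion in the seminorm of Section A.1. Let $\Pi$ be the projection in $L^2(P_n)$ onto the span of $Z_h$. Differentiating the definition of $r$ gives $(I-\Pi)r'[e]=-(I-\Pi)\mathcal Je$. Differentiating the normal equations and using (6) gives $\|\Pi r'[e]\|_{L^2(P_n)}\le C\|r\|_\infty\|e\|_\vartheta$. Since $F=\mathcal J^*r$, another use of (6) shows that

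$$F'=-\mathcal J^*(I-\Pi)\mathcal J+O(\|r\|_\infty)$$

in the operator norm induced by $\|\cdot\|_\vartheta$.

The leading term is bounded, self-adjoint and nonpositive. By Lemma 1, the operator $I+\eta F'(\bar\vartheta_k)$ therefore has norm at most $1+C\eta e^{-c\eta k}$. The seminorm changes by at most a factor of the same form from step $k$ to step $k+1$, and $\mathbb S$ does not increase it. These factors have a bounded product. Thus (16) gives

$$\|e^{(k)}\|_{\bar\vartheta_k}\lesssim\eta T\sigma\lesssim\sigma,\qquad k\le t.$$

This controls the weights. By (6), the first component of (16) can now be written as

$$e_1^{(k+1)}=S\{B_ke_1^{(k)}+\eta\,\tilde O(\sigma)\},\qquad B_k(x)=I+\eta\,\partial_zV_{\eta k}(f_{\eta k}(x),g^*(x)),$$

where $f_{\eta k}$ is the first layer of the flow. By (7), $\|B_k(x)\|\le1+C\eta e^{-c\eta k}$. Lemma 2(i) now gives $\|e_1^{(t)}\|_\infty\lesssim\sigma$. The exponents do not depend on $t$, so the induction closes for large $n$. Lemma 4 supplies the bound for the output weights. ∎

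*Proof of Theorem 2.* Apply Theorem 1 with $3R$. By Lemma 4, $\bar\theta(0)$ is $2R$-regular. Suppose the flow is $3R$-regular on $[0,\eta k]$ for some $k<t$. At time $\eta k$ it is within $\tilde O(\sigma)$ of $\theta^{(k)}$, and hence is $2R$-regular. Its speed is bounded, so it exists and is $3R$-regular up to time $\eta(k+1)$. Theorem 1 therefore applies at time $t$. Combining it with Lemma 1 proves (5). ∎

The induction also runs in the other direction. If the flow is $R$-regular on $[0,\tau_0]$, Theorem 1 with $2R$ shows successively that, w.o.p.,

$$\theta^{(t)}\text{ is }2R\text{-regular and }\|\theta^{(t)}-\bar\theta(\eta t)\|_\infty\lesssim\sigma\quad\text{for }t\le\min(T,\tau_0/\eta).\tag{17}$$

### A.5 The Random Initial Function

**Lemma 5.** *Under Assumptions 1 and 3, fix a vector $v\ne0$. Almost surely:*

(i) *there is no $C^\infty$ function $H(z,y)$ with $\partial_zH\ne0$ everywhere and $H(\varphi,g^*)=0$ on the cube;*

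(ii) *$\operatorname{Cov}_P(g^*,\psi(\varphi_1))\ne0$ and $\operatorname{Cov}_P(g^*,v^T\varphi)\ne0$.*

*Proof.* If $H$ existed, the implicit function theorem and a cutoff would give $\varphi_k=G(\varphi_{-k},g^*)$ on a rational subcube, for some $k$ and some compactly supported smooth $G$ on $\mathbb R^{m_1}$. Fix $k$ and the subcube, and condition on the other coordinates $\varphi_{-k}$.

The Cameron–Martin space of a Matérn process is a Sobolev space. Let $M$ be an integer at least as large as its order. Choose $N$ points in the subcube at mutual distances at least $c/N$. A smooth bump equal to one at one of these points and zero at the others can be chosen with Cameron–Martin norm at most $CN^M$. Hence the conditional standard deviation of $\varphi_k$ at each point, given its values at the others, is at least $cN^{-M}$. Every uniform ball of radius $N^{-M-1}$ therefore has probability at most $(C/N)^N$.

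A bounded subset of $C^q$ on a cube in $\mathbb R^{m_1}$ can be covered by $\exp(C\varepsilon^{-m_1/q})$ uniform balls of radius $\varepsilon$ (Kolmogorov and Tikhomirov, 1961). Take $q=m_1(M+1)$. The probability of a relation with $\|G\|_{C^q}$ below a given integer is then at most $e^{CN}(C/N)^N$, which tends to zero. A countable union proves (i).

For (ii), choose a nonnegative smooth bump $\chi\ne0$ supported where $g^*>Pg^*$. It lies in the Cameron–Martin space, so $\varphi_k=\zeta\chi+\varphi_k^\perp$, where $\zeta$ is a nondegenerate Gaussian variable independent of $\varphi_k^\perp$. The first covariance is strictly monotone in $\zeta$ when $k=1$, and the second is strictly monotone when $v_k\ne0$. Each vanishes for at most one value of $\zeta$. ∎

### A.6 Proof of Theorem 3

By (17) and Theorem 2, it suffices to show that w.o.p. the flow is $R$-regular for all time, with $R$ independent of $n$.

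Let $\Psi_i(z)$ be the vector of activations of layer $i$ when the first pre-activation is $z$. Put $N_i=\partial_z\Psi_i(0)$, which has full row rank, and let $N$ be the initial value of $N_h$. By Lemma 5, the functions $1,\varphi_1,\dots,\varphi_{m_1},g^*$ are almost surely linearly independent. Together with part (ii) and Hoeffding's inequality, this gives, w.o.p.,

$$\operatorname{Cov}_{P_n}\big((\varphi^T,g^*)^T\big)\succeq cI,\qquad |\operatorname{Cov}_{P_n}(g^*,N\varphi)|\ge c.\tag{18}$$

Below, constants may depend on $\varphi$, $g^*$ and the initial weights, but not on $n$, $\delta$ or the $c_i$.

*Rescaling.* Write $f=\delta\zeta$, divide time by $\delta^2$, and define

$$\check Z_i=\binom1{\{\Psi_i(\delta\zeta)-\Psi_i(0)\}/\delta}.$$

These features span the same space as $Z_i$. They extend smoothly to $\delta=0$, where their lower block is $N_i\zeta$.

Let $[\check b,\check w]$ be the least squares coefficients of $g^*$ on $\check Z_h$. Then $w_{h+1}=\check w/\delta$, and $\check J_i=\delta J_i$ also extends smoothly. Let $[\alpha_i,\beta_i]$ be the least squares coefficients of $\check J_i^Tr$ on $\check Z_{i-1}$. The flow becomes

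$$\dot\zeta=\kappa^{-1}\check J_1^Tr,\qquad \dot w_i=c_i\beta_i,\qquad \dot b_i=c_i\{\delta\alpha_i-\beta_i\Psi_{i-1}(0)\}.\tag{19}$$

Until the last paragraph of the proof, regularity refers to these rescaled variables. The first part of the proof of Lemma 1 applies to (19). Indeed, $\dot{\mathcal L}\le-\kappa^{-1}P_n|\check J_1^Tr|^2$, and the weights move at speed at most $C\sqrt{\mathcal L}$. So the speed of (19) is at most $Ce^{-c\tau}$ while it stays regular, uniformly in $\delta,c_i\in(0,1]$.

*A reference trajectory.* Set $\delta=0$, keep the middle weights fixed, and solve $\dot\zeta=\kappa^{-1}N^T\check w^Tr$ from $\zeta=\varphi$. Since $r$ is orthogonal to $1$ and $N\zeta$, the empirical covariance of $N\zeta$ is constant. The explained variance $\operatorname{Var}_{P_n}(\check wN\zeta)=\operatorname{Var}_{P_n}(g^*)-2\mathcal L$ is nondecreasing. By (18), $c\le|\check w|\le C$, and so $\mathcal L$ decays exponentially.

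The residual and the coordinates of $\zeta$ stay in $\operatorname{span}(1,\varphi,g^*)$. On this space, the uniform and empirical norms are equivalent by (18). Thus $\zeta$ stays bounded.

Let the rows of $N_\perp$ be an orthonormal basis of $\ker N$. Then $N_\perp\zeta=N_\perp\varphi$ at all times. The function $N\zeta$ solves a closed equation and stays in $\operatorname{span}(1,N\varphi,g^*)$. By (18), for all vectors $v,v'$,

$$\operatorname{Var}_{P_n}(v^TN\zeta+v'^TN_\perp\zeta)\ge c\{\operatorname{Var}_{P_n}(v^TN\zeta)+|v'|^2\}\ge c(|v|^2+|v'|^2).$$

The covariance of $\zeta$, and hence that of each $N_i\zeta$, is therefore bounded below. So the reference trajectory exists and is $R_0$-regular for all time, for some $R_0$.

*Perturbation.* The reference trajectory solves (19) up to an error $O(\delta)$. This is immediate if all $c_i\le\delta$. If the hidden widths are equal, then $N$ is invertible and $r$ is orthogonal to $(1,\zeta)$. At $\delta=0$ the $\check J_i$ are constant in $x$, so $\beta_i=0$, and the claim again follows.

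Choose $\varepsilon>0$ such that, for small $\delta$, every state within $2\varepsilon$ of the reference trajectory is $\frac32R_0$-regular. With the constants corresponding to $2R_0$, choose $\tau_1$ such that $\int_{\tau_1}^\infty Ce^{-c\tau}d\tau\le\varepsilon$. For $\delta\le\delta_0$, Gronwall's inequality keeps the solution of (19) within $\varepsilon$ of the reference trajectory on $[0,\tau_1]$. Afterwards it moves by at most $\varepsilon$ while it is $2R_0$-regular. It therefore remains $2R_0$-regular forever.

For fixed $\delta$, undoing the rescaling gives $R$-regularity in the original variables, with $R$ independent of $n$. It also gives $c/\delta\le|w_{h+1}|\le C/\delta$, as used in Section 3. ∎

### A.7 Proof of Theorem 4

Consider (4) with $P$ in place of $P_n$, and write $w=(w_1,\dots,w_{m_1})$ for the output slopes. The equation is

$$\dot f_k=\kappa^{-1}w_k\psi'(f_k)r.$$

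By Lemma 5(i), the initial Gram matrix is invertible. Let $[0,\tau^*)$ be the maximal interval of existence.

*A conserved quantity.* Put $\Omega(z)=\int_0^z\{\psi(v)-\psi(0)\}/\psi'(v)\,dv$. The normal equations give

$$\frac d{d\tau}P\Omega(f_k)=\kappa^{-1}w_kP[\{\psi(f_k)-\psi(0)\}r]=0.$$

Since $\psi'$ is positive and bounded, $\Omega(z)\ge c\{\psi(z)-\psi(0)\}^2$ and $\Omega(z)\to\infty$ as $|z|\to\infty$. Hence the laws of $f_\tau(X)$ are tight, and $\operatorname{Var}_P(w\Psi(f))\le C|w|^2$. This variance equals $\operatorname{Var}_P(g^*)-Pr^2$. It is nondecreasing, and it is initially positive by Lemma 5(ii). Therefore $|w|\ge c$ throughout.

*The integral $\int_0^{\tau^*}|w|^2d\tau$ is infinite.* Suppose it is finite. Then $\tau^*<\infty$. From $r=g^*-Pg^*-w\{\Psi(f)-P\Psi(f)\}$ we obtain

$$\|\dot f\|_\infty\le C|w|^2(1+\|f\|_\infty).$$

Thus $f_\tau$ is bounded and converges uniformly as $\tau\uparrow\tau^*$.

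The field $V_\tau$ of Section A.1 is bounded by $C|w|^2(1+|z|+|y|)$. On bounded sets, each of its derivatives is $O(|w|^2)$. These bounds are integrable in time, so $\Phi_{\tau^*}$ is smooth and $\partial_z\Phi_{\tau^*}$ is invertible.

If the Gram matrix at $f_{\tau^*}=\Phi_{\tau^*}(\varphi,g^*)$ were singular, some function $H=v_0+v^T\Psi(\Phi_{\tau^*})$ with $v\ne0$ would contradict Lemma 5(i). The Gram matrix is therefore invertible, and the flow continues past $\tau^*$. This contradicts maximality.

*The residual tends to zero.* Its norm is nonincreasing. Suppose $\|r\|_{L^2(P)}\ge\varepsilon>0$ at all times. By tightness, choose $M$ such that $E_\tau=\{x:|f_\tau(x)|\le M\}$ satisfies $BP(E_\tau^c)^{1/2}\le\varepsilon/2$ for all $\tau$. The normal equations and the Cauchy–Schwarz inequality give

$$Pr^2=P(rg^*)\le B\|r1_{E_\tau}\|_{L^2(P)}+\tfrac\varepsilon2\|r\|_{L^2(P)}.$$

Thus $\|r1_{E_\tau}\|_{L^2(P)}\ge\varepsilon^2/(2B)$. Since $\psi'$ is bounded below on $[-M,M]$,

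$$\frac d{d\tau}Pr^2=-\frac2\kappa\sum_kw_k^2P\{\psi'(f_k)^2r^2\}\le-c|w|^2.$$

This is impossible because $\int_0^{\tau^*}|w|^2d\tau=\infty$.

*Return to IRO.* Given $\varepsilon>0$, choose $\tau_0<\tau^*$ with $\|r_{\tau_0}\|_{L^2(P)}<\varepsilon$. On $[0,\tau_0]$ the population flow is regular, with population Gram matrices. The integrands defining $\Gamma_1$ and $W$ along it form a compact set of continuous functions. Their sample averages therefore converge uniformly, in probability.

By Gronwall's inequality, the empirical flow converges to the population flow uniformly on $[0,\tau_0]$, in probability. In particular, it is $R$-regular there for a fixed $R$, with probability tending to one. Apply (17) with $t=\lfloor\tau_0/\sigma^2\rfloor\le T$. It gives $\|g_{\theta^{(t)}}-g^*\|_{L^2(P)}<2\varepsilon$ with probability tending to one. ∎
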